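# Learning Reachable Geometry without Labels When Contact Leaves a Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much interaction an agent needs in order to learn to see where objects are, given neither labels nor a contact sensor. We assume that its free motion is known, that objects rest unless touched, and that a finite class $\Phi$ contains a correct representation. We also assume that poking an object changes the scene with probability at least $\alpha$, while poking empty space can be told from waiting with advantage at most $\beta<\alpha$. The number, shapes and dynamics of the objects are otherwise arbitrary, and an adversary may choose the scenes. Our algorithm probes a fraction $q$ of the scenes and predicts the reachable part of a finite roadmap with total expected loss $O\big(\log|\Phi|/(q(\alpha-\beta)^2)\big)$. The loss counts a missed obstacle in full and imagined surface in proportion, and the constant is universal. For a fixed gap $\alpha-\beta$, this is the worst-case rate of supervised learning. Locating $k$ well-separated convex objects in $\mathbb R^n$ costs a further factor $2nk$, however fine the resolution, and a factor $k$ is necessary up to a logarithm. Exploration that ignores the current observation can need exponentially many scenes.

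## 1 Introduction

An agent acting in the physical world needs to know where things are, but its sensors provide images or other signals with no evident geometric form. Supervised learning would close this gap if each observation came with the true geometry. Given a finite class $\Phi$ of representations containing a correct one, $N$ independent labelled examples suffice for an error of order $\log|\Phi|/N$. Such labels are rarely available, and much research aims to replace them with the agent's own actions.

Reichlin, Marchetti, Yin, Varava and Kragic [1] found a principle that carries this program from the agent to the objects around it. An object moves only when touched, so it lies on any path that displaces it. For a point agent and one point object, their theorem states that an injective, equivariant representation obeying this rule recovers both positions up to a translation. The theorem concerns a learner that meets these conditions exactly and everywhere, and does not say how much experience is required. Their algorithm uses heuristics to detect contact and to handle volumes. Several objects and general Lie groups are left as open directions.

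In this work we ask whether contact can replace labels at a comparable statistical cost, in scenes of any complexity. There are three difficulties. Observations change even when nothing is touched, so detecting contact already requires a representation. Reaching a doubtful spot in a cluttered scene requires one too. Finally, a single contact may rearrange the whole scene that the agent was trying to measure.

Our approach is to make each candidate representation prove its claims. Before each step of a walk, the agent tosses a coin and either pokes ahead or waits. A candidate that claims an obstacle must guess the coin from the observations before and after. We assume that a real obstacle gives a larger guessing advantage than empty space does. We also assume known free motion and a class containing a correct representation. Under these assumptions, our contributions are:

- An algorithm that learns the reachable part of a finite roadmap at the worst-case supervised rate, for a fixed gap in advantage. The bound has no further dependence on the objects, the group of motions or the size of the roadmap.
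- A reduction to online regression when obstacles always leave a trace and empty space never does.
- A guarantee for locating $k$ well-separated convex objects of unknown shape, and lower bounds concerning $k$, the gap and random exploration.
- A way to run, from raw observations and with polynomial overhead, any control algorithm that reads true maps of bounded surface. The agent must be allowed to abandon a run in order to probe.

The geometry we recover is relative to the agent. The work is theoretical and reports no experiments.

## 2 Related Work

**Identifiable Representations.** Equivariance recovers the pose of an agent in a static scene [2]. The closest work to ours is [1], from which we take the contact principle. Recent identifiability results for world models rely on Gaussian latent variables or linear Gaussian dynamics [3, 4], and [5] recovers the order of objects from observed collisions. Our guarantees concern finite data, unobserved contacts and unmodelled contact dynamics.

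**Interactive Perception.** Robots have learned to perceive by poking objects [6, 7] and by crashing into them [8]. Geometric probing [9] counts the touches needed to determine one fixed shape when each touch reports its location. Here the agent learns a perception rule across scenes, and a touch reports nothing directly.

**Learning from Rich Observations.** Predicting actions from pairs of observations removes distractors [10], with a cost polynomial in the number of latent states. That number is exponential in the number of objects. The method of [11] avoids this dependence when each latent factor emits its own part of the observation. Amortila et al. [12] show that, in general, a tractable latent problem can become intractable under rich observations. They give positive results under a coverability condition, and reductions that use hindsight labels or self-predictive latent models. We show that contact can stand in for hindsight labels. Regression on pairs of observations, used in Section 4.3, is studied as an oracle in [13].

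**Online Learning.** Several of our ingredients are classical. Proving a difference by guessing a hidden coin is the idea of the graph non-isomorphism protocol [14]. Our weights combine linear multiplicative updates [15] with specialists [16]. Testing a majority prediction against a small certificate comes from query learning [17, 18], and paying for feedback at random times comes from apple tasting [19].

## 3 Formalism and Assumptions

A state is a pair $s=(s_{\rm int},s_{\rm ext})$. The internal state is the pose of the agent in a group $G$, such as $\mathbb R^n$, $\mathrm{SE}(n)$ or a torus of joint angles. The external state describes the objects and ranges over an arbitrary set. The agent can wait or perform an action from a set $\mathcal A=\mathcal A^{-1}\subseteq G$. The external state determines which moves $g\to ga$ *make contact*, and a move makes contact exactly when its reverse does. The shapes of the agent and of the objects enter only in this way.

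**Assumption 1** (Rest without Contact). *Waiting leaves the state unchanged. An action $a$ that makes no contact leads to $(s_{\rm int}a,\,s_{\rm ext})$.*

After a contact, the next state may be random and depend on the whole past. Objects may deform, break or hit each other, and the agent may be stopped or deflected.

We describe geometry through a *roadmap*. This is a finite connected graph with vertices in $G$ and edge set $E$, rooted at the identity, such that $g^{-1}g'\in\mathcal A$ for each edge $\{g,g'\}$. An edge is *blocked* in state $s$ if the move $s_{\rm int}g\to s_{\rm int}g'$ makes contact.

A *map* is a connected subgraph $F$ containing the root. Its *surface* $\partial F$ consists of the edges outside $F$ that have an endpoint in $F$. The true map $F(s)$ is the component of the root after the blocked edges are removed. On a grid it is an occupancy map, and on a star of rays it is a depth scan.

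Each state has a *code* $z(s)\in\mathcal Z$, which determines $F(s)$ by a known rule. The code may be the map itself or something finer, such as the relative poses of the objects. The agent sees only observations $o\in\mathcal O$, which we call *frames*. It is given a finite class $\Phi$ of representations $\varphi:\mathcal O\to\mathcal Z$, with $|\Phi|\ge2$. We write $F_\varphi(o)$ for the map determined by $\varphi(o)$. A representation *misreads* a frame if $\varphi(o)\ne z(s)$. It is *correct* if almost surely it never does so.

Our remaining assumptions concern a simple experiment. In a *trial* with action $a$, the agent draws a fresh fair coin $b\in\{\pm1\}$. If $b=1$ it *pokes*, performing $a$ and then $a^{-1}$. If $b=-1$ it waits twice. The frames before and after are $o^-$ and $o^+$. The trial is *obstructed* if $a$ would make contact, and *clear* otherwise. Both assumptions hold conditionally on everything preceding the trial, hidden variables included.

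**Assumption 2** (Contact Leaves a Trace). *In an obstructed trial, poking changes the code with probability at least $\alpha$.*

**Assumption 3** (Blinding). *In a clear trial, the laws of $o^+$ under poking and under waiting are within total variation distance $\beta$, where $\beta<\alpha$.*

The agent knows $\alpha$ and $\beta$, and we set $\Delta=\alpha-\beta$.

Assumption 2 describes objects that stay displaced after a push. It excludes objects that always spring back. For the point object of [1] in dimension at least two, coded by its relative position, any transition law gives $\alpha=1$ if the poke returns through a random waypoint and the wait is lengthened to match. Such a return is almost surely free of contact, and the loss bounds are unaffected.

Assumption 3 holds with $\beta=0$ when frames have the form $\omega(s,\xi)$ and the process $\xi$ does not react to the agent. This covers arbitrary sensor noise and moving backgrounds, with no stationarity. A positive $\beta$ allows distractors that sometimes react.

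Learning proceeds in at most $N$ *rounds*. In round $t$ the environment chooses a state $s_t$ and a frame $o_t$, in any way that depends on the past. The agent sees $o_t$ and outputs a map $\hat F_t$. It may then *probe*, that is, perform finitely many actions and watch the frames. It receives no other feedback and cannot restore a scene. Logarithms are natural, and all functions are assumed measurable.

## 4 Method

### 4.1 The Guarantee

For each map $\hat F$ with nonempty surface, fix a *test distribution* $\rho_{\hat F}$ on $\partial\hat F$. The loss is

$$
\ell(\hat F,F)=\begin{cases}1&\text{if }\hat F\not\subseteq F,\\ \rho_{\hat F}(\partial\hat F\cap F)&\text{otherwise,}\end{cases}
$$

where the second value is $0$ if the surface is empty. A single missed obstacle thus incurs the full loss. With uniform test distributions, the second value is the fraction of the predicted surface that is imaginary, and $\ell=0$ only if $\hat F=F$.

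**Theorem 1.** *Under Assumptions 1–3, for any test distributions and any $q\in(0,1]$, the agent of Section 4.2 probes in each round with probability $q$, uses at most $6|E|$ time steps per probe, and satisfies*

$$
\mathbb E\sum_t\ell(\hat F_t,F(s_t))\le\frac1q\left(B+\frac{128M_\varphi}{\Delta}\right),\qquad B=\frac{1152\log|\Phi|}{\Delta^2},
$$

*for every $\varphi\in\Phi$. Here $M_\varphi$ is the expected number of probes in which $\varphi$ misreads the opening frame or one of the two frames of the first obstructed trial. In particular, the bound is $B/q$ if $\Phi$ contains a correct representation.*

All proofs are in the Appendix. To compare with supervised learning, suppose that $\Phi$ contains a correct representation, the rounds are i.i.d. and $q=1$. The predictor from a uniformly random one of $N$ rounds then has expected loss at most $B/N$ on a fresh scene.

True labels cannot improve the order $\log|\Phi|/N$ in the worst case. Take a roadmap with one edge, so that $\ell$ is the classification error. Give $d\le N$ frames probability $1/N$ each and independent uniform labels, so that $|\Phi|=2^d$. For $N\ge2$, each frame stays unseen with probability at least $1/4$. Any supervised learner therefore has expected loss at least $d/(8N)$.

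A suitable test distribution turns the theorem into a guarantee of exact recovery.

**Corollary 2.** *Under Assumptions 1–3, suppose that $\Phi$ contains a correct representation and $|\partial F(s_t)|\le P$ in every round, for a known $P\ge1$. Then the agent can ensure that the expected number of rounds with $\hat F_t\ne F(s_t)$ is at most $(P+1)B/q$.*

### 4.2 Learning the Representation

The agent keeps two probability vectors $\mu$ and $\nu$ on $\Phi$, both initially uniform. The first weighs the candidates as predictors of geometry, and the second weighs them as guessers of coins. Set $\theta=(\alpha+\beta)/4$ and $\eta=\Delta/18$. A round with opening frame $o$ has four steps.

**1. Predict.** Keep the edges $e$ with $\mu\{\varphi:e\in F_\varphi(o)\}\ge1/2$, and output the component $\hat F$ of the root. With probability $1-q$, end the round.

**2. Choose a walk.** A candidate $\varphi$ is a *claimant* for a walk $\gamma$ from the root if $\gamma$ uses an edge outside $F_\varphi(o)$. Let $u(\gamma)$ be the $\mu$-mass of the claimants. Let $W$ be a closed walk from the root that traverses each edge of $\hat F$ twice.

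- If $u(W)>1/4$, take for $\gamma$ the shortest initial segment of $W$ with $u(\gamma)>1/4$.
- Otherwise take $\gamma=W$ with probability $1/2$. With the remaining probability, draw $e\sim\rho_{\hat F}$ and take a path in $\hat F$ followed by $e$. If $\partial\hat F$ is empty, always take $W$.

**3. Collect evidence.** Execute the actions of $\gamma$, preceding each by a trial with the same action. For a claimant $\varphi$, let $j$ be the first step outside $F_\varphi(o)$, and define its score from the $j$-th trial:

$$
x_\varphi=b_j\,\mathbf 1[\varphi(o_j^-)\ne\varphi(o_j^+)]-\theta .
$$

Let $\bar x$ be the $\nu$-weighted mean score of the claimants, or $0$ if there are none.

**4. Update.** With $u=u(\gamma)$, update each claimant by

$$
\mu_\varphi\leftarrow\mu_\varphi\big(1+\eta(1-u)\bar x\big),\qquad
\nu_\varphi\leftarrow\nu_\varphi\,\frac{1+\eta(1-u)x_\varphi}{1+\eta(1-u)\bar x}.
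$$

For every other candidate, set $\mu_\varphi\leftarrow\mu_\varphi(1-\eta u\bar x)$ and leave $\nu_\varphi$ unchanged.

The reason for two vectors is that a wrong candidate may detect real contacts better than the correct one, for instance by noticing a wobble that the code ignores. With individual scores, it could use this surplus to pay for false claims. In our update all claimants receive the same pooled score in $\mu$, and individual skill is recorded in $\nu$.

### 4.3 Reduction to Regression

The algorithm above enumerates $\Phi$. When $\alpha=1$ and $\beta=0$, two regressors can take the place of the weights. Suppose that every action $a$ along an edge of the roadmap also gives an edge $e_a=\{1,a\}$ at the root. For a correct representation $\varphi^*$, define

$$
f(o,e)=\mathbf 1[e\in F_{\varphi^*}(o)],\qquad
g(o^-,a,o^+)=\big(1-f(o^-,e_a)\big)\big(2\cdot\mathbf 1[\varphi^*(o^-)\ne\varphi^*(o^+)]-1\big).
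$$

A deterministic online regressor has *regret $R$* against a function if its total squared error exceeds that of the function by at most $R$. We require this on sequences of at most $3|E|N$ examples with inputs that can occur and targets in $[-1,1]$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha=1$ and $\beta=0$, for a roadmap and a correct $\varphi^*$ as above. Given regressors with regret $R$ against $f$ and $g$, there is an agent that probes with probability $q$, calls the regressors $O(|E|)$ times per round, and has total expected loss at most $24R/q$.*

No finite class is needed here. For example, suppose that $f$ is linear in $d$ given features, with bounded features and coefficients, and that a poke always leaves the poked edge unblocked. Then $g=2f(o^+,e_a)-f(o^-,e_a)-1$ is linear too. The Vovk–Azoury–Warmuth forecaster [20] runs in polynomial time and has regret $O(d\log m)$ on $m$ such examples. It therefore learns the geometry without labels.

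### 4.4 Locating Objects with Volume

We now return to the task of [1], with several objects of unknown shape. Let $G=\mathbb R^n$ with $n\ge2$, and measure distances in the maximum norm. The roadmap is a grid of mesh $\delta$ filling a cube centred at the agent. Fix known $k\ge1$ and $D\ge6\delta$.

A scene is *separated* if the blocked edges are those meeting one of at most $k$ convex sets, called objects, such that:

- each has diameter at most $D$, and any two are more than $4D$ apart;
- each contains a grid point, does not contain the origin, and lies in the cube at distance more than $\delta$ from its boundary.

An axis-parallel box *locates* an object if it contains all grid points of the object and lies in the $\delta$-neighbourhood of the object's bounding box.

**Theorem 4.** *Under Assumptions 1–3, suppose that $\Phi$ contains a correct representation and every round opens with a separated scene. Then the agent can output a list consisting of exactly one locating box per object, except in an expected number of rounds at most $2nkB/q$.*

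For a given $|\Phi|$ and gap, refining the mesh lengthens the probes but does not increase their number.

## 5 Scenarios

### 5.1 Hard Scenes

Three families of worlds show what cannot be improved. We call an agent *open-loop* if it commits to the actions of each probe before seeing any frame of that round. Random exploration, as used in [1], is of this kind.

**Theorem 5.** *In each family below, every world satisfies Assumptions 1–3 and has a correct representation in a common class $\Phi$. Probes may have any finite length.*

1. *For $d\ge1$ and $0<\Delta\le1/2$, there is a family with $|\Phi|=2^d$ and gap $\Delta$ in which every agent has total expected loss at least $d/(64\Delta^2)$ in some world.*
2. *Let $k\ge2$ and $d,r\ge1$ be integers, and let $dr$ divide $N$. There is a family of separated planar scenes with $|\Phi|=(kr)^d$ and $\Delta=1$ with the following property. An agent making at most $m=kdr/32$ probes in expectation in every world fails, in some world, to locate the objects in at least $kdN/(256m)$ rounds in expectation.*
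3. *For $k\ge1$ and $N\le2^{k-1}$, there are two worlds with $|\Phi|=2$, $\Delta=1$ and surfaces of size $O(k)$, in one of which any given open-loop agent outputs at least $N/4$ wrong maps in expectation.*

Part 1 matches Theorem 1 at $q=1$ up to a constant. With $q=m/N$, the bound in part 2 is $k\log|\Phi|/(256q\log(kr))$, which matches Theorem 4 up to the logarithm. In the worlds of part 3, our agent with $q=1$ outputs $O(k)$ wrong maps in expectation, however many rounds are played. Parts 2 and 3 hold even though the frames reveal when contact occurs.

### 5.2 Control Task

A *routine* is any procedure that acts in the environment, consults the map at most $L$ times, and ends with a payoff in $[0,1]$. We assume that the agent can abandon a run, with payoff zero, in order to probe.

**Corollary 6.** *Assume the hypotheses of Corollary 2. Suppose that, when given true maps, a run of the routine has expected payoff at least $v$ whatever happened in earlier runs. Then an agent without access to true maps can collect expected payoff at least*

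$$
vJ-2\sqrt{(P+1)BLJ}
$$

*in $J$ runs.*

The routine may be a fixed controller. It may also be an entire reinforcement learning algorithm that trains on maps for $K$ episodes of $H$ steps and then plays one test episode. In that case the average test return is at least $v-\varepsilon$ in expectation after $O\big(K^2HP\log|\Phi|/(\Delta\varepsilon)^2\big)$ episodes. The overhead does not involve the number of states or a model of the contact dynamics.

## 6 Conclusions and Future Work

When free motion is known and contact leaves a trace, a finite class containing a correct representation can be learned by probing at the worst-case supervised rate. Exact answers cost a further geometric factor: at most the size of the surface for whole maps, and the number of objects for locating separated convex bodies in a fixed dimension.

Our bounds count probes, each of which may sweep the whole roadmap. They cover neither enclosed objects nor non-geometric attributes such as colour. It would be useful to allow drift in the agent's free motion, and to find a reduction to regression for $\beta>0$.

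## 7 Appendix: Proofs of Theoretical Results

### 7.1 Proofs of Theorem 1 and Corollary 2

In a round with true map $F$, let $c=1$ if the chosen walk uses an edge outside $F$, and $c=0$ otherwise. The first lemma shows that a bad map leads to a bad prediction $u$ of $c$. The second shows that the agent learns to predict $c$, although it never observes it.

**Lemma 7.** *Over the choice of the walk, $\mathbb E|c-u|\ge\ell(\hat F,F)/4$.*

*Proof.* Suppose that $u(W)>1/4$. Appending an edge of $\hat F$ to a walk raises $u$ by at most $1/2$. The chosen segment thus has $1/4<u\le3/4$, so $|c-u|\ge1/4$.

Now suppose that $u(W)\le1/4$. If $\hat F\not\subseteq F$, then $W$ has $c=1$, and $\mathbb E|c-u|\ge\frac12\cdot\frac34$. If $\hat F\subseteq F$, then with probability $\ell(\hat F,F)/2$ the walk is a path in $\hat F$ followed by an edge $e\in\partial\hat F\cap F$. This walk has $c=0$. Since $e$ is incident to $\hat F$ but was not kept, it has $u>1/2$. ∎

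**Lemma 8.** *For every $\varphi\in\Phi$,*

$$
\mathbb E\sum_{\rm probes}|c-u|\le\frac{288\log|\Phi|}{\Delta^2}+\frac{32M_\varphi}{\Delta}.
$$

*Proof.* All scores have absolute value at most $3/2$, and $\eta\le1/18$, so the weights stay positive. The total mass of $\mu$ changes by $u\eta(1-u)\bar x-(1-u)\eta u\bar x=0$. The $\nu$-mass of the claimants is preserved by the definition of $\bar x$. Both vectors therefore remain probability vectors.

A probe multiplies $\mu_\varphi\nu_\varphi$ by $1+y$, where $y=\eta(1-u)x_\varphi$ if $\varphi$ is a claimant, and $y=-\eta u\bar x$ otherwise. The product starts at $|\Phi|^{-2}$ and never exceeds $1$. Hence

$$
\sum_{\rm probes}\log(1+y)\le2\log|\Phi|.\tag{1}
$$

We compare $y$ with a variable $y^*$ defined from the true states. Condition on everything up to the choice of the walk. This fixes $c$, $u$, the claimants, their weights and the trial on which each is scored.

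*Case $c=0$.* Put $y^*=-\eta u\bar x$. By Assumption 1 the agent follows the walk and every trial is clear. By Assumption 3, the probabilities that a given candidate reports a change under poking and under waiting differ by at most $\beta$. Every claimant thus has expected score at most $\beta/2-\theta=-\Delta/4$. This gives $\mathbb Ey^*\ge\eta u\Delta/4$, trivially so if there are no claimants.

*Case $c=1$.* Let $j$ be the first step outside $F$. Its edge is incident to $F$, so it is blocked. Earlier trials and steps make no contact, so trial $j$ is the first obstructed one. Put

$$
x^*=b_j\,\mathbf 1[\text{trial }j\text{ changes the code}]-\theta,\qquad y^*=\eta(1-u)x^*.
$$

Waiting never changes the code, so Assumption 2 gives $\mathbb Ex^*\ge\alpha/2-\theta=\Delta/4$.

In both cases $\mathbb Ey^*\ge\eta\Delta|c-u|/4$ and $|y^*|\le\frac32\eta|c-u|\le\frac1{12}$. Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$,

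$$
\mathbb E\log(1+y^*)\ge\Big(\frac{\eta\Delta}4-\frac{9\eta^2}4\Big)|c-u|=\frac{\Delta^2}{144}|c-u|.\tag{2}
$$

If $\varphi$ reads the opening frame correctly, it is a claimant exactly when $c=1$, and it is then scored on trial $j$. So $y=y^*$ except in the probes counted by $M_\varphi$. In those probes $|y-y^*|\le3\eta$ and both variables lie in $[-\frac1{12},\frac1{12}]$. Their logarithmic terms thus differ by at most $4\eta=2\Delta/9$. Summing (2) and using (1) gives

$$
\frac{\Delta^2}{144}\,\mathbb E\sum_{\rm probes}|c-u|\le2\log|\Phi|+\frac{2\Delta}9M_\varphi .\qquad∎
$$

*Proof of Theorem 1.* The decision to probe is independent of the past and of the current state and frame. Lemma 7 therefore gives

$$
q\,\mathbb E\sum_t\ell(\hat F_t,F(s_t))\le4\,\mathbb E\sum_{\rm probes}|c-u|,
$$

and Lemma 8 yields the bound. A walk has at most $2|E|$ steps, each taking three time steps with its trial. ∎

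*Proof of Corollary 2.* Let $\rho_{\hat F}$ be uniform on a set $S$ of $\min(|\partial\hat F|,P+1)$ surface edges. The loss is then either $0$ or at least $1/(P+1)$. If it is $0$, then $\hat F\subseteq F$ and $S\subseteq\partial F$. This forces $|S|\le P$, so $S=\partial\hat F$. No edge of $F$ then extends $\hat F$, and $F=\hat F$ because $F$ is connected. Apply Theorem 1. ∎

### 7.2 Proof of Theorem 3

**Detecting contact.** After each trial, the regressor for $g$ makes a prediction $\hat g$ from $(o^-,a,o^+)$ and then receives the target $b$. The agent *declares contact* if $|\hat g|>1/2$. We have

$$
(\hat g-b)^2-(g-b)^2=(\hat g-g)^2+2(\hat g-g)(g-b).
$$

In an obstructed trial $g=b$ almost surely, since $\alpha=1$. In a clear trial $g=0$, and $b$ is independent of $o^+$ given the past, since $\beta=0$. The last term thus has conditional mean zero in both cases, and $\mathbb E\sum(\hat g-g)^2\le R$.

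A false or missed declaration contributes at least $1/4$ to this sum. The number $V$ of probes containing one therefore satisfies $\mathbb EV\le4R$.

**Learning the map.** The agent keeps the edges on which the regressor for $f$ predicts at least $1/2$, and outputs the component $\hat F$ of the root. To probe, it draws $e\sim\rho_{\hat F}$ and follows $W$, then a path in $\hat F$ to $e$, then $e$. If the surface is empty, it follows only $W$. It runs a trial before each step and stops at the first declared contact. The regressor for $f$ is trained as follows.

- If contact is declared on an edge $e'$ of $\hat F$, it receives $(o,e')$ with target $0$.
- If no contact is declared and $e$ exists, it receives $(o,e)$ with target $1$.
- Otherwise it receives nothing.

Let $U$ be the number of these examples. The regressor has squared error at least $1/4$ on each. The function $f$ fits every example from a probe with no declaration error. Hence $U/4\le V+R$.

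Given the past and the current scene, the probability that the agent probes and that either $\hat F\not\subseteq F$ or $e\in F$ is $q\,\ell(\hat F,F)$. Every such probe produces an example or contains a declaration error. Therefore

$$
q\,\mathbb E\sum_t\ell(\hat F_t,F(s_t))\le\mathbb E(U+V)\le4R+5\,\mathbb EV\le24R.\qquad∎
$$

### 7.3 Proof of Theorem 4

To each map $\hat F$ we assign a list of boxes and a set $S\subseteq\partial\hat F$ of at most $2nk$ edges. We arrange that the list is correct whenever $\hat F\subseteq F$ and all edges of $S$ are blocked. If $\hat F\subseteq F$, any unblocked edge of $S$ belongs to $F$. With $\rho_{\hat F}$ uniform on $S$, a wrong list thus has loss at least $1/(2nk)$, and Theorem 1 applies.

Call two edges *near* if their distance is at most $D$, and *far* if it exceeds $3D$. Blocked edges are near if they meet the same object, and far otherwise.

Suppose first that $\partial\hat F$ contains two edges that are neither near nor far, or $k+1$ pairwise far edges, or an edge meeting the boundary of the cube. Take those edges as $S$. They cannot all be blocked, so the list may be arbitrary.

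Otherwise nearness is an equivalence relation on $\partial\hat F$, because $2D+\delta\le3D$, and it has at most $k$ classes. Output their bounding boxes $Q_j$. These have sides at most $D+2\delta$ and avoid the boundary of the cube. Any two are at distance more than $3D-2(D+2\delta)\ge2\delta$.

Let $X$ be the set of grid points outside all the boxes. The grid points at distance exactly $\delta$ from a box lie in $X$, and they form a connected graph since $n\ge2$. Any grid path between points of $X$ can be rerouted along these layers, so $X$ induces a connected graph. No edge of this graph belongs to $\partial\hat F$. Thus $\hat F$ contains either none of $X$ or all of it.

*If $\hat F$ contains none of $X$,* it lies in a single box. Follow the first coordinate axis from the origin in both directions, and let $S$ consist of the first edge outside $\hat F$ on each side. These edges belong to the class of that box, so they are near. If both were blocked, they would meet the same object, which by convexity would contain the origin. So they cannot both be blocked.

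*If $\hat F$ contains all of $X$,* put in $S$, for each face of each box, an edge of its class touching that face. Suppose that $\hat F\subseteq F$ and all these edges are blocked. The edges chosen for $Q_j$ meet a single object $K_j$, and different boxes give different objects. Each face of $Q_j$ is within $\delta$ of $K_j$, so $Q_j$ lies in the $\delta$-neighbourhood of the bounding box of $K_j$.

Finally, let $p$ be a grid point of any object $K$. It is not a vertex of $F$, so it is not in $X$ and lies in some $Q_j$. Then $p$ is within $D+\delta$ of $K_j$, which forces $K=K_j$. Every object therefore has exactly one box, and that box contains all its grid points. ∎

### 7.4 Proof of Theorem 5

**Part 1.** Take $G=\mathbb Z$, unit actions and a roadmap with one edge. The code is the map. Worlds are indexed by $h\in\{0,1\}^d$. A frame shows an index $i\le d$ and a flag, which is down at the start of each round and stays up once raised. Waiting has no effect.

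- If $h_i=1$, all moves initially make contact. Each such move, with probability $(1+\Delta)/2$, removes all objects and raises the flag.
- If $h_i=0$, there are no objects. Each move raises the flag with probability $(1-\Delta)/2$.

The correct representation reports a blocked edge exactly when $h_i=1$ and the flag is down. The assumptions hold with $\alpha=1-(1-\Delta)^2/4$ and $\beta=1-(1+\Delta)^2/4$, whose difference is $\Delta$.

Draw $h$ uniformly and show each index in $\lceil1/(16\Delta^2)\rceil$ rounds. A round reveals at most the number of moves needed to raise the flag, which is geometric. The Kullback–Leibler divergence of its law under $h_i=1$ from its law under $h_i=0$ is

$$
\frac{2\Delta}{1+\Delta}\log\frac{1+\Delta}{1-\Delta}\le8\Delta^2 .
$$

Before any round with index $i$, the accumulated divergence is thus at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so the output is wrong with probability at least $1/4$. Summing over the rounds gives $d/(64\Delta^2)$.

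**Part 2.** Take $\delta=1$, $D=6$ and a sufficiently large square. Consider $k$ *sites*, the discs of radius $1/4$ centred at $(30j,0)$ for $1\le j\le k$. There are $d$ blocks of $r$ indices each. Every index is shown in $T=N/(dr)$ rounds on a fixed schedule.

A world specifies one *hole* per block, namely a pair consisting of an index and a site. A round starts with the agent at the origin and an object on every site, except that the hole's site is empty in rounds with the hole's index. Any contact removes all objects. Frames show the index, the agent's position and whether contact has occurred. The code is the set of object centres relative to the agent. Each of the $(kr)^d$ worlds has a correct representation, with $\alpha=1$ and $\beta=0$.

Draw the holes independently and uniformly. Fix a block $i$, the other holes and the agent's randomness. Consider the *reference run*, in which block $i$ has no hole. A probe *tests* a pair if its round has that index and its first move meeting any site meets that site alone. Each probe tests at most one pair. The true run agrees with the reference run until the hole is tested.

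The first $\lfloor kr/4\rfloor$ probes of the reference run in block $i$ test the hole with probability at most $1/4$. Let $m_i$ be the number of probes of the true run in this block. By Markov's inequality, the runs differ with probability at most $1/4+4\mathbb Em_i/(kr)$.

Each output of the reference run is correct for at most one of the $k$ holes with that round's index. On average, at most $T/k\le T/2$ of its outputs are thus correct in the $T$ rounds with the hole's index. The true run therefore makes at least

$$
T\left(\frac12-\frac14-\frac{4\,\mathbb Em_i}{kr}\right)
$$

errors in block $i$ in expectation. Averaging over the fixed variables and summing over the blocks gives at least $T(d/4-4m/(kr))=N/(8r)=kdN/(256m)$.

**Part 3.** Take $G=\mathbb Z^2$, unit actions, and the grid on $[-1,k+2]^2$ as roadmap. A move makes contact if one of its endpoints is occupied, and any contact empties the scene. The code is the occupied set relative to the agent.

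Each round starts at the origin with fresh uniform bits $\sigma_1,\dots,\sigma_k,\tau$. The points $(x,y)$ of the square with $|x-y|\le2$ are occupied, except for:

- the points $(i,i)$ with $0\le i\le k$;
- for $1\le i\le k$, one of $(i-1,i)$ and $(i,i-1)$, chosen by $\sigma_i$;
- the point $(k+1,k)$, if $\tau=0$.

In world $h\in\{0,1\}$, frames show $\sigma$, the bit $\tau\oplus h$, the agent's position and whether contact has occurred. Each world has a correct representation, with $\alpha=1$ and $\beta=0$. The true map has at most $2k+2$ vertices, so its surface has size $O(k)$.

Couple the worlds by giving them the same $\sigma$, the same displayed bit and the same agent randomness. Their true maps differ in every round. Their frames agree until some probe reaches $(k,k)$ without contact.

To do so, a probe must cross each line $x+y=2i-1$ at the point chosen by $\sigma_i$. An action sequence chosen independently of $\sigma$ succeeds with probability at most $2^{-k}$. In each of the $N\le2^{k-1}$ rounds, the two outputs therefore coincide with probability at least $1/2$, and then one of them is wrong. The expected errors in the two worlds sum to at least $N/2$. ∎

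### 7.5 Proof of Corollary 6

Treat each consultation as a round of the agent from Corollary 2, keeping its weights across runs. Answer the consultation with $\hat F_t$, and abandon the run if the agent probes. There are at most $LJ$ rounds.

Call a run *spoiled* if it contains a probe or a wrong map. The expected number of spoiled runs is at most $qLJ+(P+1)B/q$. Each run can be coupled with a run on true maps so that the two agree unless it is spoiled. Its expected payoff is therefore at least $v$ minus the probability that it is spoiled.

Choosing $q=\sqrt{(P+1)B/(LJ)}$ gives the claim. If this value exceeds $1$, the claimed bound is negative and holds trivially. ∎
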